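# Liquid Association Analysis under Arbitrary Pairwise Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liquid association describes how the association between two data modalities changes with a third. Its usual moment version also responds to purely pairwise dependence, and it has no general definition for categorical data. We study the three-way term of the log density, which has neither defect, and leave the three pairwise terms arbitrary apart from a bound on their size. With $K$ levels per modality there are of order $K^2$ nuisance parameters. We prove that they cost only $K/n$: for every class of three-way terms, the minimax squared error is bounded, up to constants, by the error without nuisance plus $K/n$. This additive term is optimal for $K\le n=o(K^{3/2})$. A tensor of Tucker rank $r$ can consequently be estimated at the minimax rate $(rK+r^3)/n$, without knowledge of $r$, even when almost all cells of every two-way table are empty. We also obtain the minimax rate for continuous modalities, and a polynomial-time estimator when the directions in two modalities are given.

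## 1 Introduction

### 1.1 Motivation and problem formulation

Li (2002) introduced liquid association to measure how the association of $X$ and $Y$ changes with a third variable $Z$. Li, Zeng and Zhang (2020) carried the idea to multimodal data. They estimate the tensor $\mathrm E(X\circ Y\circ Z)$ under a low Tucker rank model and read the directions of changing association from its factors. In their application, $X$ and $Y$ are regional amyloid and tau burden, and $Z$ is age.

Two difficulties remain. First, the third moment responds to dependence that is only pairwise. If scalars $X,Y$ are independent given $Z$, with common conditional mean $m(Z)$, then $\mathrm E(XYZ)=\mathrm E\{m(Z)^2Z\}$, which is generally nonzero. Two proteins that each accumulate with age can thus show liquid association while being unrelated at every age. Second, the definition involves a derivative in $Z$, and Li, Zeng and Zhang leave the general categorical case as an open question.

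Both difficulties disappear if the joint density is written as

$$
p(x,y,z)\propto\exp\{\Lambda(x,y,z)+f_{12}(x,y)+f_{13}(x,z)+f_{23}(y,z)\}. \tag{1}
$$

The term $f_{12}$ is the baseline association. The terms $f_{13}$ and $f_{23}$ absorb the effects of $Z$ on each modality separately. The change in association is carried by $\Lambda$ alone.

The price appears to be heavy. If each modality has $K$ levels, a low-rank $\Lambda$ has of order $K$ parameters, while the pairwise terms have of order $K^2$. We ask whether the pairwise dependence must be learned before the three-way association can be. It need not, and we determine what it costs to leave it unknown.

### 1.2 Related work

Ho et al. (2011) adjust univariate liquid association for conditional means and variances. The parameter $\Lambda$ is the classical interaction of Bartlett (1935), and Anderson (1996) fitted Tucker models for three-way tables by maximum likelihood.

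Likelihood theory with a growing number of parameters (Haberman, 1977) does not reach $n<K^2$. There some two-way cell is empty, so the unconstrained maximum likelihood estimator does not exist (Fienberg and Rinaldo, 2012). The usual remedy for incidental parameters (Neyman and Scott, 1948) is to condition on sufficient statistics, here the two-way margins (Diaconis and Sturmfels, 1998). The smallest configuration from which the pairwise terms cancel consists of four alternating cells of a $2\times2\times2$ subtable. In a nearly uniform table the expected number of occupied configurations is $O(n^4/K^6)$, which vanishes when $n=o(K^{3/2})$.

Low-rank tensor theory (Zhang and Xia, 2018; Han, Willett and Zhang, 2022; Tang et al., 2026) assumes that the whole mean, natural parameter or probability tensor has low rank. A single unrestricted pairwise term violates this assumption. Doubly robust and orthogonal methods (Tchetgen Tchetgen, Robins and Rotnitzky, 2010; Foster and Syrgkanis, 2023) rely on accurate nuisance estimates, which are unavailable for $n\ll K^2$. Sejdinovic, Gretton and Bergsma (2013) and Canonne et al. (2018) study the different problems of testing Lancaster interaction and conditional independence. We know of no earlier consistency theorem for $\Lambda$ with $K\ll n\ll K^{3/2}$ and unrestricted pairwise terms.

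### 1.3 Proposal and contributions

Our main result holds for every bounded class $\mathcal L$ of three-way terms. Let $R_n(\mathcal L)$ be the minimax squared error in model (1), and let $R_n^0(\mathcal L)$ be the error when the pairwise terms are known to vanish. Then

$$
R_n^0(\mathcal L)\le R_n(\mathcal L)\le C\left\{R^0_{\lceil cn\rceil}(\mathcal L)+\frac Kn\right\},
$$

where $K$ is the largest number of levels of a single modality.

We show that the term $K/n$ cannot be reduced when $K\le n=o(K^{3/2})$. In a $K\times K\times K$ table, $n/K\to\infty$ is necessary even for estimating one coefficient. The same condition suffices for a whole tensor of fixed rank. Thus the directions sought by generalized liquid association analysis can be estimated, free of pairwise confounding, at the rate attainable if there were no confounding.

The new step is a separation lemma. Two densities with different three-way terms can always be told apart by a family of test functions of complexity $O(K)$, whatever their pairwise terms. Its proof uses the telescoping argument of the graph counting lemma (Frieze and Kannan, 1999; Lovász and Szegedy, 2006). The passage from tests to estimators follows Le Cam (1973) and Birgé (1983). The lower bound adapts the hidden-sign device of Robins et al. (2009) to three factors arranged in a Latin square.

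Section 2 sets up the model, Section 3 gives the estimators, and Section 4 states the results. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Log-Linear Liquid Association

### 2.1 Definition

Let $\mu=\mu_1\otimes\mu_2\otimes\mu_3$ be a known product probability measure, and let $p$ be the density of $(X,Y,Z)$ with respect to $\mu$. Write $\langle f,g\rangle=\int fg\,d\mu$ and $\|f\|^2=\langle f,f\rangle$. Let $A_k$ integrate out the $k$th argument, so that $p_{12}=A_3p$, $p_{13}=A_2p$ and $p_{23}=A_1p$ are the two-way margins. Define

$$
\begin{aligned}
Q&=(I-A_1)(I-A_2)(I-A_3), & Q_{12}&=A_3,\\
Q_{13}&=A_2(I-A_3), & Q_{23}&=A_1(I-A_2)(I-A_3).
\end{aligned}
$$

These are mutually orthogonal projections that sum to the identity. The function $Q_{ij}f$ depends only on arguments $i$ and $j$, and $Q$ annihilates every function of two arguments. Also $\|Q_{ij}f\|_\infty\le4\|f\|_\infty$ and $\|Qf\|_\infty\le8\|f\|_\infty$.

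**Definition 1.** The log-linear liquid association of a density $p$ with bounded logarithm is $\Lambda(p)=Q\log p$.

The definition applies to continuous, categorical and mixed data alike. The following elementary facts relate it to the moment version.

**Proposition 1.**

(a) $\Lambda(p)=0$ if and only if no conditional odds ratio of $X$ and $Y$ given $Z=z$ depends on $z$.

(b) Suppose $|\log p|\le t\le1$, and let $s_1,s_2,s_3$ be scores bounded by one with $\mu$-mean zero. Then
$$
|\mathrm E\{s_1(X)s_2(Y)s_3(Z)\}-\langle\Lambda(p),s_1\circ s_2\circ s_3\rangle|\le t^2.
$$

(c) Given $Z=z$, let $(X,Y)$ be normal with arbitrary mean, identity marginal covariances and cross-covariance $\Gamma_1f(z)\Gamma_2^\top$. Here $\Gamma_k$ has $r_k$ orthonormal columns and $\|f(z)\|_{\rm op}<1$. Restrict the distribution to a box on which its log density is bounded, and let $\mu$ be uniform on the box. Then
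$$
\Lambda=(x-\bar x)^\top\Gamma_1\{h(z)-\bar h\}\Gamma_2^\top(y-\bar y),\qquad h=f(I-f^\top f)^{-1},
$$
where bars denote $\mu$-means.

By (b), the two notions agree to first order. By (c), the Gaussian dimension reduction model of Li, Zeng and Zhang gives, after whitening, a $\Lambda$ of Tucker rank at most $(r_1,r_2,r_1r_2)$.

### 2.2 Model with unrestricted pairwise terms

Except in Theorem 5, $\mu_k$ has full support on $\{1,\dots,K_k\}$, with $K_k\ge2$ and $K=\max_kK_k$. Fix $B>0$. A *candidate* is a tensor $\Lambda$ with $Q\Lambda=\Lambda$ and $\|\Lambda\|_\infty\le B$. Let $\mathcal M(\Lambda)$ be the set of densities (1) with this $\Lambda$ and with $\|f_{ij}\|_\infty\le B$. Let $\mathcal P$ be the union of these sets over all candidates.

The class $\mathcal P$ contains every density with $|\log p|\le B/8$, and its members satisfy $|\log p|\le8B$. No sparsity, smoothness or rank condition is placed on the $f_{ij}$.

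For a nonempty class $\mathcal L$ of candidates and $n$ independent observations, put

$$
R_n(\mathcal L)=\inf_{\widehat\Lambda}\ \sup_{\Lambda\in\mathcal L}\ \sup_{p\in\mathcal M(\Lambda)}\mathrm E_p\|\widehat\Lambda-\Lambda\|^2 .
$$

Define $R_n^0(\mathcal L)$ in the same way with $p\propto e^\Lambda$ only. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $B$.

### 2.3 Factorization through the margins

Put $L=e^{5B}$. Every $q\in\mathcal M(\Lambda)$ can be written as $q=e^\Lambda F_{12}F_{13}F_{23}$ with $1/L\le F_{ij}\le L$. Its margins are

$$
q_{ij}=F_{ij}H_{ij},\qquad H_{12}=A_3(e^\Lambda F_{13}F_{23}), \tag{2}
$$

with $H_{13}$ and $H_{23}$ defined analogously. Hence

$$
q=\frac{e^\Lambda\,q_{12}\,q_{13}\,q_{23}}{H_{12}H_{13}H_{23}}.
$$

The product of margins is familiar from the superposition approximation of Kirkwood (1935). It contains the rough part of the nuisance, and the data sample each margin directly. The corrections $H_{ij}$ are averages of functions that, for given $\Lambda$, have only $O(K)$ parameters. Both estimators below exploit this split.

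## 3 Estimation

Let $U_i=(X_i,Y_i,Z_i)$, and let $\widehat p$ be the empirical density, so that $\langle\widehat p,f\rangle=n^{-1}\sum_if(U_i)$.

Consider distinct candidates $\Lambda_0,\Lambda_1$, and put $\Delta=\Lambda_1-\Lambda_0$ and $D=\|\Delta\|$. For the pair $(1,2)$, a *slice* of a tensor is the function of $(x,y)$ obtained by fixing $z$. Define three sets of functions of $(x,y)$:

- $\mathcal K_{12}$ contains the products $u(x)v(y)w(x,y)$, where $|u|,|v|\le1$ and $w$ is a slice of $e^{\Lambda_1}$.
- $\mathcal H_{12}$ contains the functions $A_3(e^{\Lambda_1}F_{13}F_{23})$ with $1/L\le F_{13},F_{23}\le L$.
- $\Psi_{12}$ contains the $\psi$ with $\|\psi\|_\infty\le1$ and $\|\psi\|\le D$ that depend on $x$ alone, depend on $y$ alone, or are multiples of a slice of $\Delta$.

Define the sets for the other two pairs symmetrically, and let

$$
\mathcal F=\{\pm\Delta\}\cup\bigcup_{i<j}\{\psi k/H:\ \psi\in\Psi_{ij},\ k\in\mathcal K_{ij},\ H\in\mathcal H_{ij}\},\qquad
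\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle\nu,f\rangle| .
$$

> **Algorithm 1** (general classes).
>
> **Input:** the data, $B$, and a finite set $\mathcal S$ of candidates.
>
> **Step 1.** For each pair $\Lambda_0,\Lambda_1$ in $\mathcal S$, taken in a fixed order, form $\mathcal F$. The candidate with the smaller value of $\min_{q\in\mathcal M(\Lambda_i)}\|\widehat p-q\|_{\mathcal F}$ *beats* the other. Break ties arbitrarily.
>
> **Step 2.** Let $d(\Lambda)$ be the largest distance from $\Lambda$ to a candidate that beats it, or zero if there is none.
>
> **Output:** a minimizer $\widehat\Lambda$ of $d$ over $\mathcal S$.

Algorithm 1 is not computationally efficient. An efficient method is available when directions for $X$ and $Y$ are given and the dependence on $Z$ is arbitrary.

For this method let $\mu$ be uniform. Let $a_1,\dots,a_r$ and $b_1,\dots,b_r$ be two orthonormal systems of mean-zero scores, bounded by $B$. Put

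$$
\mathcal V=\Big\{\sum_{j,l\le r}a_j(x)b_l(y)h_{jl}(z):\ A_3h_{jl}=0\Big\},\qquad
\mathcal L_{\mathcal V}=\{\Lambda\in\mathcal V:\|\Lambda\|_\infty\le B\}.
$$

Let $P_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$. For a matrix $M$, write $\|M\|_{\rm op}=\sup\{\langle M,u\circ v\rangle:\|u\|,\|v\|\le1\}$. The method is a damped and denoised relative of iterative proportional fitting (Deming and Stephan, 1940).

> **Algorithm 2** (given directions).
>
> **Input:** the data, the scores, $B$, constants $\eta,\tau>0$, and an integer $T$.
>
> **Step 1.** Form $T$ disjoint batches of size $\lfloor n/T\rfloor$. Set $g_{12}=g_{13}=g_{23}=0$ and $\Lambda=0$. Perform Steps 2a–2c for each batch in turn, with $\widehat p$ its empirical density.
>
> **Step 2a.** Let $\widehat M_{ij}$ be a matrix with entries in $[0,e^{136B}]$ that is closest to $\widehat p_{ij}e^{g_{ij}}$ in operator norm.
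>
> **Step 2b.** Compute $\widehat V_0=P_{\mathcal V}(e^\Lambda\widehat M_{12}\widehat M_{13}\widehat M_{23}-\widehat p)$ and
> $$\widehat V_{12}=e^{g_{12}}A_3(e^\Lambda\widehat M_{13}\widehat M_{23})-1+\tau\{g_{12}-Q_{12}(g_{12}+g_{13}+g_{23})\}.$$
> Compute $\widehat V_{13}$ and $\widehat V_{23}$ analogously.
>
> **Step 2c.** Replace $g_{ij}$ by $g_{ij}-\eta\widehat V_{ij}$, clipped entrywise to $[-128B,128B]$. Replace $\Lambda$ by the projection of $\Lambda-\eta\widehat V_0$ onto $\mathcal L_{\mathcal V}$.
>
> **Output:** the final $\Lambda$.

## 4 Theoretical Properties

We begin with two assumptions.

- **(A1)** (Bounded interactions). The observations are independent with density $p\in\mathcal P$.
- **(A2)** (Local size). For every $\Lambda\in\mathcal S$ and $\rho\ge\rho_0$, at most $\exp(c_0n\rho^2/8)$ members of $\mathcal S$ lie within distance $\rho$ of $\Lambda$. Here $c_0=c_0(B)$ is the constant of Lemma 3 in the Appendix.

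Assumption (A1) allows very unequal level frequencies, provided $\mu$ reflects them up to constant factors. Assumption (A2) concerns only the three-way term.

**Theorem 1** (Non-asymptotic error bound). *Under (A1) and (A2), the output of Algorithm 1 satisfies*

$$
\mathrm E\|\widehat\Lambda-\Lambda(p)\|^2\le C\Big\{\min_{\Lambda\in\mathcal S}\|\Lambda-\Lambda(p)\|^2+\rho_0^2+\frac Kn\Big\}.
$$

Any estimator for the problem without nuisance certifies that a suitable $\mathcal S$ exists. This gives the main result.

**Theorem 2** (Cost of the pairwise terms). *For every $\mu$, every $n$ and every class $\mathcal L$ of candidates,*

$$
R_n(\mathcal L)\le C\Big\{R^0_{\lceil cn\rceil}(\mathcal L)+\frac Kn\Big\}.
$$

The class need not be convex, smooth or of low rank. The next theorem shows that the additive term is needed.

**Theorem 3** (Lower bounds). *Let $K_1=K_2=K_3=K$ be even, let $\mu$ be uniform, and let $s(x)=(-1)^x$.*

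*(a) For $\mathcal L=\{\theta\,s\circ s\circ s:|\theta|\le B\}$, we have $R_n(\mathcal L)\ge c\min\{1,K/n\}^3$.*

*(b) For each $n$ with $K\le n\le K^2/2$, there is a class $\mathcal L$ such that $R_n(\mathcal L)\ge cK/n$, while $R^0_{n'}(\mathcal L)\le C(n/K)^2/n'$ for all $n'$.*

By (a), consistent estimation of a single coefficient requires $n/K\to\infty$, and root-$n$ estimation requires $n\gtrsim K^{3/2}$. In (b), the risk without nuisance at sample size $\lceil cn\rceil$ is $O(n/K^2)$. This is $o(K/n)$ when $n=o(K^{3/2})$, so the additive term in Theorem 2 has the exact order throughout that range.

We next turn to dimension reduction. Let $\mathcal L_r$ be the set of candidates whose three Tucker ranks are at most $r$.

**Theorem 4** (Low Tucker rank).

*(a) There is one estimator such that, for all $p\in\mathcal P$,*
$$
\mathrm E\|\widehat\Lambda-\Lambda(p)\|^2\le C\min_{r\ge1}\Big\{\inf_{\Lambda\in\mathcal L_r}\|\Lambda-\Lambda(p)\|^2+\frac{rK+r^3}{n}\Big\}.
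$$

*(b) If $\mu$ is uniform and $r\le\min_kK_k/2$, then*
$$
R_n(\mathcal L_r)\asymp R_n^0(\mathcal L_r)\asymp\min\{1,(rK+r^3)/n\}.
$$

*(c) Suppose $\Lambda(p)\in\mathcal L_r$. View its mode-$k$ matricization as an operator between $L^2$ spaces, with rank $r_k\ge1$, smallest nonzero singular value $\lambda_k$, and range projection $P_k$. Let $\widehat P_k$ project onto the leading $r_k$ left singular vectors of the same matricization of $\widehat\Lambda$. Then*
$$
\mathrm E\|\widehat P_k-P_k\|_F^2\le C\,\frac{rK+r^3}{n\lambda_k^2}.
$$

For fixed rank and singular values bounded away from zero, the subspaces are therefore recovered once $n/K\to\infty$. At such sample sizes the occupied fraction of each $K\times K$ margin can be nearly as small as $1/K$.

For continuous modalities, let $\mu_k$ be uniform on $[0,1]^{d_k}$, put $d=\max_kd_k$, and fix $0<\alpha\le1$. Let $\mathcal C$ be the class of densities that satisfy

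$$
|\log p|\le B,\qquad|\log p(u)-\log p(u')|\le B|u-u'|_\infty^{\alpha/2},\qquad|\Lambda(u)-\Lambda(u')|\le B|u-u'|_\infty^\alpha,
$$

and for which $\Lambda=\Lambda(p)$ lies in a tensor product of three unknown function spaces of dimension at most $r$.

**Theorem 5** (Continuous modalities). *With constants depending on $B,r,\alpha,d_1,d_2,d_3$,*

$$
\inf_{\widehat\Lambda}\sup_{p\in\mathcal C}\mathrm E\|\widehat\Lambda-\Lambda(p)\|^2\asymp n^{-2\alpha/(2\alpha+d)}.
$$

This is the rate for one function of a single modality, although the nuisance is half as smooth and depends on two modalities. If all $d_k=d>\alpha$, the usual $L^2$ rate for a pairwise term is $n^{-\alpha/(2\alpha+4d)}$. Even its square is slower than the attained $L^2$ rate $n^{-\alpha/(2\alpha+d)}$. A bound by products of two nuisance errors therefore could not give Theorem 5.

**Theorem 6** (Polynomial time). *Let $\mu$ be uniform and $n\ge2$, and assume (A1) with $\Lambda(p)\in\mathcal L_{\mathcal V}$. For suitable $\eta,\tau$ and $T=\lceil C\log n\rceil$, Algorithm 2 runs in time polynomial in $n$ and $K$, and*

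$$
\mathrm E\|\widehat\Lambda-\Lambda(p)\|^2\le C\,\frac{K\log^2n}{n}.
$$

*Conversely, $R_n(\mathcal L_{\mathcal V})\ge c\min\{1,K_3/n\}$. Here the constants depend on $B$ and $r$.*

## 5 Discussion

Three-way association can be estimated long before the pairwise dependence that confounds it. Several questions remain.

First, Algorithm 1 is not efficient. With unknown directions, the experience of tensor SVD (Zhang and Xia, 2018) suggests that efficient methods need $n\gtrsim K^{3/2}$, but we prove no such claim.

Second, for a single coefficient our bounds on the squared error are $1/n+(K/n)^3$ from below and $K/n$ from above, when $n\ge K$. They match only at $n\asymp K$. We also do not know whether the additive term can be replaced by $1/n$ when $n\gg K^{3/2}$.

Third, the constants grow exponentially with $B$. Moreover, our results do not cover the sparse ultrahigh-dimensional setting of Li, Zeng and Zhang. Theorem 3(a) shows that when every modality has more than $n$ levels, some structure on the pairwise terms is unavoidable.

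## Appendix: Proofs

We use the following standard results. The $\varepsilon_i$ and $\varepsilon_{il}$ are independent uniform signs.

**Vector contraction** (Maurer, 2016). Suppose $|\xi_i(t)-\xi_i(t')|\le|\zeta_i(t)-\zeta_i(t')|_2$ for all $i,t,t'$, where $\xi_i$ is real and $\zeta_i$ is vector valued. Then
$$
\mathrm E\sup_t\sum_i\varepsilon_i\xi_i(t)\le\sqrt2\,\mathrm E\sup_t\sum_{i,l}\varepsilon_{il}\zeta_{il}(t).
$$

**Bernstein and Talagrand inequalities** (Boucheron, Lugosi and Massart, 2013). Consider functions bounded by $b$, with second moments at most $\sigma^2$. For $N$ such functions,
$$
\mathrm E\max_f\Big|n^{-1}\sum_i\varepsilon_if(U_i)\Big|\le C\{\sigma\sqrt{\log(2N)/n}+b\log(2N)/n\}.
$$
For any separable class of them, $W=\sup_f|\langle\widehat p-p,f\rangle|$ is at most $2\mathrm EW+C(\sigma\sqrt{t/n}+bt/n)$ with probability at least $1-e^{-t}$.

**Assouad's lemma** (Tsybakov, 2009). Let $\Lambda_\omega=\sum_{j\le J}\omega_j\xi_j$ for $\omega\in\{\pm1\}^J$, with orthogonal $\xi_j$ and $\|\xi_j\|^2\ge v$. If the sample distributions at neighbouring $\omega$ have Kullback–Leibler divergence at most $1/2$, then the minimax squared error is at least $cJv$.

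Finally, suppose $p,p'\in\mathcal P$ have the same terms $f_{ij}$ in (1). Since all terms are bounded,

$$
\mathrm{KL}(p,p')\le C\|p-p'\|^2\le C\|\Lambda(p)-\Lambda(p')\|^2. \tag{3}
$$

### A.1 Proof of Proposition 1

(a) The value $\Lambda(x,y,z)$ is the $\mu$-average over $(x',y',z')$ of the log odds ratio of $(x,x';y,y')$ at $z$ minus that at $z'$. Conversely, this difference annihilates functions of two arguments.

(b) We have $|p-1-\log p|\le t^2$. The tensor $s_1\circ s_2\circ s_3$ has mean zero and is fixed by $Q$.

(c) The off-diagonal block of the conditional precision matrix is $-\Gamma_1h(z)\Gamma_2^\top$. Thus $\log p$ equals $x^\top\Gamma_1h(z)\Gamma_2^\top y$ plus terms that omit $x$ or $y$. Apply $Q$. ∎

### A.2 Comparing two candidates

Fix $\Lambda_0,\Lambda_1,\Delta,D$ and $\mathcal F$ as in Section 3. Each $H\in\mathcal H_{ij}$ takes values in $[L^{-3},L^3]$, and $H/L^2$ lies in the convex hull of $\mathcal K_{ij}$. Every $f\in\mathcal F$ satisfies $\|f\|_\infty\le C$ and $\|f\|\le CD$.

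**Lemma 1** (Separation). *If $p\in\mathcal M(\Lambda_0)$ and $q\in\mathcal M(\Lambda_1)$, then $\|p-q\|_{\mathcal F}\ge c_1D^2$, where $c_1>0$ depends only on $B$.*

*Proof.* Put $W=\|p-q\|_{\mathcal F}$. Write $q=e^{\Lambda_1}F_{12}F_{13}F_{23}$ and $q_{ij}=F_{ij}H_{ij}$ as in (2). Combine the margins of $p$ with the corrections of $q$:

$$
G_{ij}=\frac{p_{ij}}{H_{ij}},\qquad\widetilde p=e^{\Lambda_1}G_{12}G_{13}G_{23},\qquad\phi=\log\frac{\widetilde p}{p}.
$$

The function $\widetilde p$ need not integrate to one. The $G_{ij}$ are bounded above and below by positive constants, so $\|\phi\|_\infty\le C$. Also $Q\phi=\Delta$, so $\|\phi\|\ge D$.

*Replacing one factor.* Let $T_{13}\in\{F_{13},G_{13}\}$, $T_{23}\in\{F_{23},G_{23}\}$ and $\psi\in\{\Delta,Q_{13}\phi,Q_{23}\phi\}$. We claim that

$$
\big|\langle(G_{12}-F_{12})T_{13}T_{23}e^{\Lambda_1},\psi\rangle\big|\le CW\|\phi\|/D. \tag{4}
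$$

Fix $z$. The slice $\psi_z$ is bounded, and it is either a slice of $\Delta$ or a function of one variable. Hence $\psi_z/\{C(1+\|\psi_z\|/D)\}\in\Psi_{12}$. The slice of $T_{13}T_{23}e^{\Lambda_1}$ lies in $C\mathcal K_{12}$. Moreover $G_{12}-F_{12}=(p_{12}-q_{12})/H_{12}$, and $\langle p_{12}-q_{12},f\rangle=\langle p-q,f\rangle$ for every function $f$ of $(x,y)$.

The integral over $(x,y)$ is therefore at most $CW(1+\|\psi_z\|/D)$ in absolute value. Averaging over $z$ gives $CW(1+\|\psi\|/D)$. Since $\|\psi\|\le\|\phi\|$ and $D\le\|\phi\|$, this proves (4). The analogous bounds hold for the other two pairs.

*The three-way component.* Expand $\widetilde p-q$ as a telescoping sum that replaces one factor at a time. Three applications of (4), together with $|\langle q-p,\Delta\rangle|\le W$, give

$$
|\langle\widetilde p-p,\Delta\rangle|\le CW\|\phi\|/D.
$$

*The pairwise components.* By construction, $A_3(e^{\Lambda_1}G_{12}F_{13}F_{23})=G_{12}H_{12}=p_{12}$. Since $Q_{12}\phi$ does not depend on $z$,

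$$
\langle\widetilde p-p,Q_{12}\phi\rangle=\big\langle e^{\Lambda_1}G_{12}(G_{13}G_{23}-F_{13}F_{23}),\,Q_{12}\phi\big\rangle .
$$

Telescoping replaces only the factors $(1,3)$ and $(2,3)$. For both, $Q_{12}\phi$ is an admissible choice of $\psi$ in the corresponding version of (4). So this term is at most $CW\|\phi\|/D$ in absolute value. The same holds for $Q_{13}\phi$ and $Q_{23}\phi$.

Adding the four components of $\phi$ yields

$$
c\|\phi\|^2\le\langle p,(e^\phi-1)\phi\rangle=\langle\widetilde p-p,\phi\rangle\le CW\|\phi\|/D .
$$

Hence $W\ge c_1D\|\phi\|\ge c_1D^2$. ∎

**Lemma 2** (Concentration). *For every $p\in\mathcal P$ and $t>0$, with probability at least $1-e^{-t}$,*

$$
\|\widehat p-p\|_{\mathcal F}\le C\Big\{D\sqrt{\frac{K+t}{n}}+\frac{K+t}{n}\Big\}.
$$

*Proof.* By Talagrand's inequality and symmetrization, it suffices to prove

$$
\mathrm E\sup_{f\in\mathcal F}\frac1n\sum_i\varepsilon_if(U_i)\le C\{D\sqrt{K/n}+K/n\}. \tag{5}
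$$

The functions $\pm\Delta$ are immediate. Consider the pair $(1,2)$, and write $g=\psi k$. The identity

$$
\frac gH-\frac{g'}{H'}=\frac{g-g'}{H}+\frac{(g'H'-gH)+(g-g')H}{HH'}
$$

gives the pointwise bound $|g/H-g'/H'|\le C(|g-g'|+|gH-g'H'|)$. Vector contraction thus reduces (5) to the two classes $\{\psi k\}$ and $\{\psi kH\}$.

Since $H/L^2$ is a convex combination of members of $\mathcal K_{12}$, it suffices to treat the functions $\psi\,u(x)v(y)w(x,y)$. Here $|u|,|v|\le1$, and $w$ is a slice of $e^{\Lambda_1}$ or a product of two such slices. There are at most $K+K^2$ choices of $w$.

The signed sum is linear in each of $u$, $v$ and $\psi$. We may therefore take $u$ and $v$ to be sign vectors. The set $\Psi_{12}$ is a union of at most $K$ segments and two symmetric convex bodies of dimension at most $K$. Replace each segment by its endpoints. Replace each body by a $1/2$-net in its own norm, which has at most $5^K$ points and loses a factor of at most two.

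This leaves at most $e^{CK}$ functions, each bounded by $C$ and with second moment at most $CD^2$. Bernstein's maximal inequality gives (5). ∎

**Lemma 3** (Robust comparison). *There are constants $C_0\ge1\ge c_0>0$, depending only on $B$, with the following property. If $p\in\mathcal P$, $i\in\{0,1\}$ and*

$$
D\ge C_0\{\|\Lambda(p)-\Lambda_i\|+\sqrt{K/n}\},
$$

*then $\Lambda_i$ is beaten with probability at most $\exp(-c_0nD^2)$.*

*Proof.* Replace $\Lambda(p)$ by $\Lambda_i$ in (1) to obtain $p'\in\mathcal M(\Lambda_i)$. By (3), $\|p-p'\|_{\mathcal F}\le CD^2/C_0$. Apply Lemma 2 with $t=c_0nD^2$. With probability at least $1-e^{-t}$,

$$
\|\widehat p-p'\|_{\mathcal F}\le C(C_0^{-1}+\sqrt{c_0})D^2<c_1D^2/2,
$$

provided $C_0$ is large and $c_0$ is small. By Lemma 1, every member of the other model is then at distance more than $c_1D^2/2$ from $\widehat p$. ∎

### A.3 Proofs of Theorems 1 and 2

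*Theorem 1.* Let $\Lambda_*\in\mathcal S$ be closest to $\Lambda(p)$, at distance $b$. If $\widehat\Lambda\ne\Lambda_*$, one of them beats the other. Thus

$$
\|\widehat\Lambda-\Lambda_*\|\le\max\{d(\widehat\Lambda),d(\Lambda_*)\}=d(\Lambda_*).
$$

Put $\rho_1=\rho_0+C_0(b+\sqrt{K/n})$, and let $\rho\ge\rho_1$. Apply Lemma 3 and (A2) to the candidates whose distance from $\Lambda_*$ lies in $(2^j\rho,2^{j+1}\rho]$. As $n\rho^2\ge1$,

$$
\Pr\{d(\Lambda_*)>\rho\}\le\sum_{j\ge0}\exp(-c_0n4^j\rho^2/2)\le C\exp(-c_0n\rho^2/2).
$$

Integration gives $\mathrm E\,d(\Lambda_*)^2\le\rho_1^2+C/n$. ∎

*Theorem 2.* Put $n_0=\lceil c_2n\rceil$ and $\epsilon^2=8R^0_{n_0}(\mathcal L)+1/n$. Let $\mathcal S$ be a maximal subset of $\mathcal L$ with pairwise distances greater than $\epsilon$. It is finite, and every member of $\mathcal L$ is within $\epsilon$ of it.

In the problem without nuisance, some estimator based on $n_0$ observations has risk at most $\epsilon^2/8$. Rounding it to $\mathcal S$ identifies each member of $\mathcal S$ with probability at least $1/2$. Let $\mathcal S'$ consist of the members within $\rho$ of a given member. Fano's inequality and (3) give

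$$
\tfrac12\log|\mathcal S'|\le Cn_0\min(\rho,2B)^2+\log2\le Cc_2n\rho^2+C.
$$

For $c_2$ small enough, (A2) holds with $\rho_0^2=C/n$. Apply Theorem 1. ∎

### A.4 Proof of Theorem 3

*Construction.* Fix an integer $1\le m\le K/2$ and a number $\kappa$ with $0<\kappa^2\le c\min\{1,Km/n\}$. In each modality, pair levels $2j-1$ and $2j$. Divide the pairs as evenly as possible into $m$ groups indexed by $\mathbb Z_m$. Each group has between $K/(2m)$ and $2K/m$ levels.

A *block* $\beta$ is a product of three groups whose indices sum to zero modulo $m$. There are $m^2$ blocks, and any two of the three groups determine the block. Put $t_\beta=s(x)s(y)s(z)\mathbf 1_\beta$. These tensors have disjoint supports, $Qt_\beta=t_\beta$, and $\|t_\beta\|^2\asymp m^{-3}$.

Independently for each block, give every level of each of its three groups an independent uniform sign, written $\sigma_x$, $\sigma_y$ or $\sigma_z$. Let $\mathbf 1_{ij}$ indicate that arguments $i$ and $j$ lie in the block's groups. Define

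$$
\Pi_\beta=\{1+\kappa s(x)\sigma_x\sigma_y\mathbf 1_{12}\}\{1+\kappa s(y)\sigma_y\sigma_z\mathbf 1_{23}\}\{1+\kappa s(z)\sigma_x\sigma_z\mathbf 1_{13}\}.
$$

This is a product of pairwise factors. Its average over the signs is $\bar\Pi_\beta=1+\kappa^3t_\beta$, which has a three-way term.

For $\omega\in\{0,1\}^{m^2}$, let $p$ be proportional to

$$
\Phi=\prod_{\omega_\beta=0}\Pi_\beta\prod_{\omega_\beta=1}\bar\Pi_\beta .
$$

At each cell at most four of the elementary factors differ from one. So $|\log\Phi|\le C\kappa$, and for small $c$ we have $p\in\mathcal P$ and all partial products lie in $[1/2,2]$. With $\theta=\operatorname{artanh}\kappa^3$,

$$
\Lambda(p)=\Lambda_\omega=Q\sum_\beta\omega_\beta\log\bar\Pi_\beta=\theta\sum_\beta\omega_\beta t_\beta+\tfrac12\log(1-\kappa^6)\,Q\sum_\beta\omega_\beta\mathbf 1_\beta .
$$

The last term is constant on every product of groups. Hence $\langle\Lambda_\omega,t_\beta\rangle=\theta\omega_\beta\|t_\beta\|^2$. Let $\mathcal L=\{\Lambda_\omega\}$. We show that

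$$
R_n(\mathcal L)\ge c\kappa^6/m,\qquad R^0_{n'}(\mathcal L)\le Cm^2/n'. \tag{6}
$$

*One block is hidden.* Give $\omega$ the uniform prior. Consider independent Poisson cell counts with intensity $100n\Phi\,d\mu$. Their total is at least $n$ with probability at least $0.97$. Given the total, the points in random order are independent draws from $p$.

Fix $\beta$, and reveal the signs and the bits of all other blocks. Let $\Phi_0$ be the product of their factors. The intensity is $100n\Phi_0\bar\Pi_\beta$ if $\omega_\beta=1$, and it is the random function $100n\Phi_0\Pi_\beta$ otherwise. Let $\Pi'_\beta$ use an independent copy of the signs. The chi-square divergence of the mixture from the first law satisfies

$$
1+\chi^2=\mathrm E\exp\Big\{100n\Big\langle\frac{\Phi_0}{\bar\Pi_\beta},(\Pi_\beta-\bar\Pi_\beta)(\Pi'_\beta-\bar\Pi_\beta)\Big\rangle\Big\}.
$$

Expanding the product gives

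$$
\Pi_\beta-\bar\Pi_\beta=S_{12}\sigma_x\sigma_y+S_{23}\sigma_y\sigma_z+S_{13}\sigma_x\sigma_z,
$$

with deterministic $S_{ij}$ satisfying $|S_{ij}|\le2\kappa\mathbf 1_{ij}$. In particular $|\Pi'_\beta-\bar\Pi_\beta|\le6\kappa$.

Conditionally on $\Pi'_\beta$, the exponent is a sum of three bilinear forms, each in two independent sign vectors. Each coefficient matrix has at most $2K/m$ rows and columns, and entries bounded by $Cn\kappa^2/K^2$. Its Frobenius norm is thus at most $Cn\kappa^2/(Km)$.

For independent sign vectors $\sigma,\sigma'$ and $\|V\|_F^2\le1/2$, comparison with Gaussian vectors gives

$$
\mathrm E\exp(\sigma^\top V\sigma')\le\det(I-V^\top V)^{-1/2}\le\exp(\|V\|_F^2).
$$

Hölder's inequality and the choice of $\kappa$ now give $\chi^2\le1$. So every guess of $\omega_\beta$ errs with probability at least $1/4$ in the Poisson experiment, and at least $0.2$ with $n$ observations.

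Given $\widehat\Lambda$, guess $\omega_\beta=1$ when $\langle\widehat\Lambda,t_\beta\rangle>\theta\|t_\beta\|^2/2$. By Bessel's inequality, each wrong guess contributes at least $\theta^2\|t_\beta\|^2/4$ to the squared error. Summing over the $m^2$ blocks proves the first bound in (6).

*Without nuisance.* If $p\propto e^{\Lambda_\omega}$, then $\langle p,t_\beta\rangle$ is zero when $\omega_\beta=0$ and at least $c\kappa^3/m^3$ otherwise. Its empirical version has variance at most $C/(n'm^3)$. By Chebyshev's inequality, thresholding errs with probability at most $Cm^3/(n'\kappa^6)$. Since $Q$ is a contraction and the blocks are disjoint, the squared error is at most $C\kappa^6/m^3$ times the number of errors. This proves the second bound in (6).

For (a), take $m=1$ and $\kappa^2=c\min\{1,K/n\}$. Then $\mathcal L=\{0,\theta\,s\circ s\circ s\}$. For (b), take $m=\lceil n/K\rceil$ and $\kappa$ a small constant. ∎

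### A.5 Proof of Theorem 4

(a) First fix $r$, and put $\nu=rK+r^3$ and $\epsilon^2=\nu/n$. Let $\mathcal S$ be a maximal subset of $\mathcal L_r$ with pairwise distances greater than $\epsilon$.

Differences of its members have Tucker ranks at most $2r$. For $\rho\ge\epsilon$, the tensors with these ranks and norm at most $\rho$ are covered by $(C\rho/\epsilon)^{C\nu}$ balls of radius $\epsilon/2$. To see this, take nets for the three orthonormal factors in operator norm and for the core in Frobenius norm, as in Rauhut, Schneider and Stojanac (2017).

Each ball contains at most one member of a translate of $\mathcal S$. Since $n\rho^2=\nu(\rho/\epsilon)^2$, (A2) holds with $\rho_0=C\epsilon$. Theorem 1 gives the bound for this $r$.

Now compute these estimators for $r=1,\dots,K$ on half of the sample. Apply Algorithm 1 to the resulting set of at most $K$ candidates, using the other half. There (A2) holds with $\rho_0^2=CK/n$. Theorem 1, applied conditionally, proves (a).

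(b) The upper bound follows from (a) and boundedness. For the lower bound, pair the levels as in A.4, and set $s=0$ on an unpaired level. Divide the pairs of modality $k$ evenly into $m_k$ groups.

Let $J=m_1m_2m_3$. Let $\xi_1,\dots,\xi_J$ be the restrictions of $t\,s\circ s\circ s$ to the products of groups, where $t^2=c\min\{1,J/n\}$. Then $\|\xi_j\|^2\asymp t^2/J$. By (3) and Assouad's lemma, the risk over the tensors $\sum_j\omega_j\xi_j$ is at least $ct^2$.

These tensors lie in $\mathcal L_r$ when $(m_1,m_2,m_3)=(r,r,r)$. They also do when $(m_1,m_2,m_3)=(\lfloor K/2\rfloor,r,1)$, assuming without loss of generality that $K_1=K$. The two choices give the claim.

(c) Write $\Lambda$ and $\widehat\Lambda$ for the matricizations. Optimality of the truncated SVD gives $\|(I-\widehat P_k)\widehat\Lambda\|\le\|\widehat\Lambda-\Lambda\|$. Therefore

$$
\lambda_k\|(I-\widehat P_k)P_k\|_F\le\|(I-\widehat P_k)\Lambda\|\le2\|\widehat\Lambda-\Lambda\|.
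$$

Use $\|\widehat P_k-P_k\|_F^2=2\|(I-\widehat P_k)P_k\|_F^2$ and (a). ∎

### A.6 Proof of Theorem 5

Divide each modality into cubes of side $h$, where $1/h=1+\lceil n^{1/(2\alpha+d)}\rceil$. Then $K=h^{-d}$. Let a bar denote averaging over the product cells, an operation that commutes with $Q$. The binned data have density $\bar p$, which belongs to $\mathcal P$ with $8B$ in place of $B$.

On each cell, $\log p$ oscillates by at most $Bh^{\alpha/2}$. Jensen's inequality and Hoeffding's lemma give

$$
0\le\log\bar p-\overline{\log p}\le B^2h^\alpha/8 .
$$

Hence $\|\Lambda(\bar p)-\bar\Lambda\|\le Ch^\alpha$. Also $\|\bar\Lambda-\Lambda\|\le Bh^\alpha$, and $\bar\Lambda$ is a candidate with Tucker ranks at most $r$. Theorem 4(a) gives risk at most $C(h^{2\alpha}+h^{-d}/n)$.

For the lower bound, assume $d_1=d$. Fix nonzero Lipschitz functions $u,v,w$ with mean zero, with $u$ supported inside the unit cube. For each of the $h^{-d}$ cubes, with corner $x_j$, put

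$$
\xi_j=t\,h^\alpha\,u\{(x-x_j)/h\}\,v(y)\,w(z).
$$

For a small constant $t$, the densities proportional to $\exp(\sum_j\omega_j\xi_j)$ lie in $\mathcal C$. Moreover $\|\xi_j\|^2\asymp t^2h^{2\alpha+d}\le t^2/n$. Assouad's lemma and (3), which also holds here, give risk at least $ch^{2\alpha}$. ∎

### A.7 Proof of Theorem 6

We may assume that $n$ is large and $K\log^2n\le n$. Otherwise any output in $\mathcal L_{\mathcal V}$ satisfies the bound.

Write the state as $\vartheta=(g_{12},g_{13},g_{23},\Lambda)$. Its target $\vartheta^*$ consists of $g^*_{ij}=Q_{ij}\log\{p/(p_{12}p_{13}p_{23})\}$ and $\Lambda(p)$. It satisfies the constraints in Step 2c. Use the inner product

$$
[\vartheta,\vartheta']=\sum_{i<j}\langle p_{ij}g_{ij},g'_{ij}\rangle+\langle\Lambda,\Lambda'\rangle,
$$

with norm $|\cdot|$. Clipping and projection are nonexpansive in this norm.

*The population step contracts.* Put $M_{ij}=p_{ij}e^{g_{ij}}$ and $\widetilde p=e^\Lambda M_{12}M_{13}M_{23}$. Let $V$ be the direction in Step 2b with $M_{ij}$ and $p$ in place of their estimates. Write $e=\vartheta-\vartheta^*=(e_{12},e_{13},e_{23},e_0)$ and $\phi=\log(\widetilde p/p)=e_{12}+e_{13}+e_{23}+e_0$. Then

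$$
V_0=P_{\mathcal V}(\widetilde p-p),\qquad V_{12}=\frac{A_3(\widetilde p-p)}{p_{12}}+\tau(e_{12}-Q_{12}\phi),
$$

and similarly for the other pairs. Thus $|V|\le C|e|$, and

$$
[e,V]=\langle\widetilde p-p,\phi\rangle+\tau\sum_{i<j}\langle p_{ij}e_{ij},e_{ij}-Q_{ij}\phi\rangle\ge(c-C\tau)\|\phi\|^2+\frac\tau2\sum_{i<j}\langle p_{ij},e_{ij}^2\rangle .
$$

Since $\|\phi\|\ge\|Q\phi\|=\|e_0\|$, a small constant $\tau$ gives $[e,V]\ge c|e|^2$. A small constant $\eta$ then gives $|e-\eta V|\le(1-c\eta)|e|$.

*The estimated step is accurate.* Condition on earlier batches, and let $n_1=\lfloor n/T\rfloor$. The matrix $\widehat p_{ij}e^{g_{ij}}$ is an average of $n_1$ independent matrices with mean $M_{ij}$. Each has operator norm and matrix variance at most $CK$. Also $M_{ij}$ is feasible in Step 2a. The matrix Bernstein inequality (Tropp, 2012) therefore gives

$$
\mathrm E\lambda^2\le CK\log n/n_1,\qquad\lambda=\max_{i<j}\|\widehat M_{ij}-M_{ij}\|_{\rm op}.
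$$

For $\Lambda\in\mathcal L_{\mathcal V}$, the coefficients $h_{jl}$ are bounded by $B$. By the exponential series, $e^\Lambda$ is a linear combination of rank-one tensors bounded by one, with total absolute weight at most $\exp(r^2B^3)$.

Let $T_{13},T_{23}$ be bounded matrices. Let $\psi$ be a function of $(x,z)$, a function of $(y,z)$, or a member of $\mathcal V$. Fixing $z$, using this expansion, and averaging as in (4) gives

$$
\big|\langle(\widehat M_{12}-M_{12})T_{13}T_{23}e^\Lambda,\psi\rangle\big|\le C\lambda\|\psi\|.
$$

The analogous bounds hold for the other pairs. For $\psi\in\mathcal V$, apply the argument to each of its $r^2$ terms $a_jb_lh_{jl}$, using $\|h_{jl}\|\le\|\psi\|$.

Telescoping and duality now yield $|\widehat V-V|\le C\lambda+\|P_{\mathcal V}(\widehat p-p)\|$. The last term has second moment at most $C\dim(\mathcal V)/n_1\le CK/n_1$.

*Conclusion.* Successive errors satisfy $|e^{\rm new}|\le(1-c\eta)|e|+\eta|\widehat V-V|$. By Minkowski's inequality, the final error obeys

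$$
(\mathrm E|e|^2)^{1/2}\le C(1-c\eta)^T+C\sqrt{K\log n/n_1},
$$

which proves the upper bound. Step 2a is a semidefinite program and Step 2c is a convex quadratic program. Solving them to accuracy $1/n$ takes polynomial time and does not change the bound.

The lower bound follows from Assouad's lemma as in A.5, with the $\xi_j$ equal to the restrictions of $t\,a_1\circ b_1\circ s$ to the $\lfloor K_3/2\rfloor$ pairs of levels of $Z$. ∎
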